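\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\z}{\bm{z}}
\newcommand{\ba}{\bm{a}}
\newcommand{\Z}{\bm{\mathcal{Z}}}
\newcommand{\Zagg}{\mathcal{Z}_{agg}}
\newcommand{\cS}{\mathcal{S}}
\allowdisplaybreaks

\title{A Short Proof of the Performance Guarantees of Lightweight Distributed Gaussian Process Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we revisit the two main theorems of Yuan and Zhu on lightweight distributed Gaussian process regression, which say that communication lowers the predictive variance and the mean-square error of the less informed agents. We derive both from one tracking estimate and one second-moment computation. The key observation is that an agent's own noise enters its fusion correction with a single sign. The argument gives explicit constants and needs no tuning condition on the prior variance. Two-agent examples show that the accuracy theorem fails if its hypotheses are read literally. Its original proof uses two further premises. We prove it under either premise alone, and also for randomly sampled inputs on every admissible network.
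\end{abstract}

\section{INTRODUCTION}
Robots and sensors that measure a common field should be able to profit from each other's data. Gaussian process regression (GPR) \cite{RW} suits this task because each prediction comes with a variance that indicates how far to trust it. Exact GPR has cubic cost in the number of samples, and survey \cite{Liu} reviews the cheaper alternatives.

One alternative predicts from the nearest samples only, and paper \cite{AMS} develops its statistical theory. Another combines local models, either by precision weighting \cite{CF} or by the linear combination of least mean-square error \cite{Rul}. Papers \cite{KS}\cite{KBR} study GPR over networks without a server.

Our work concerns the LiDGPR algorithm of Yuan and Zhu \cite{YZ}. It joins nearest-neighbor prediction, precision weighting and dynamic average consensus \cite{ZM}. Its main guarantees are uncertainty reduction (Theorem IV.3, \cite{YZ}) and accuracy improvement (Theorem IV.8, \cite{YZ}). Their proofs pass through eight lemmas, three propositions and thirteen claims. Paper \cite{ZYZ} also compares the errors of fused and local predictors, but there a cloud does the aggregation and each agent selects one of two predictions. We know of no other proof of the theorems of \cite{YZ}.

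\textbf{Contribution statement.} Fusion adds a multiple of a correction $D$ to the local prediction. We write $D$ as the sum of a signal term, the noise of the other agents, and the agent's own noise, which carries only negative coefficients. That sign controls both the variance of $D$ and its correlation with the local error. It replaces the twelve-term expansion, the covariance comparisons and the hyperparameter condition of \cite{YZ}. The contributions are as follows.
\begin{itemize}
\item We give short, self-contained proofs of both theorems, with explicit constants.
\item We show that the accuracy theorem is false exactly as printed, so that some repair is unavoidable. Under its printed hypotheses we prove it with an additional transient term. Either of two premises used in the proof in \cite{YZ} removes that term, and so does random sampling. The limit must be an upper limit, and strict improvement requires noise levels that are not all equal.
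\end{itemize}
Section \ref{sec:disc} compares the statements. From \cite{YZ} we keep the elementary proofs of Part I of each theorem, the uses of Jensen's inequality, and the idea of expanding the squared error and separating signal from noise. The tracking estimate is standard \cite{ZM}\cite{NO}, and we include its proof.

\emph{Notations:} Subscripts $i,j$ index agents, and a bar denotes the average over agents. We write $\Delta r(t)\triangleq r(t)-r(t-1)$. The $n\times n$ matrix $J$ has all entries $1/n$. Euclidean distance to a point or a set is $\rho$, and $\|\eta\|_{\Z}\triangleq\sup_{\Z}|\eta|$. For random variables, $\|X\|_2\triangleq(\E[X^2])^{1/2}$, and $X\approx Y$ means $\|X-Y\|_2\to0$. Limits and $o(1)$ refer to $t\to\infty$ unless stated otherwise.

\section{Problem Statement}
\emph{Network model.} Agents $1,\dots,n$, with $n\geqslant2$, communicate through weight matrices $A(t)=[a_{ij}(t)]$, $t\geqslant0$. Agent $i$ hears agent $j$ at time $t$ when $a_{ij}(t)>0$. The network assumptions are those of \cite{YZ}.

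\begin{assumption}\label{as:conn}
(Connectivity). For some integer $b\geqslant1$, the union of any $b$ consecutive communication graphs is strongly connected.
\end{assumption}
\begin{assumption}\label{as:bal}
(Balance). Every $A(t)$ is doubly stochastic.
\end{assumption}
\begin{assumption}\label{as:nondeg}
(Non-degeneracy). For some $\alpha>0$, all diagonal entries and all nonzero entries of every $A(t)$ are at least $\alpha$.
\end{assumption}

\emph{Observation model.} Let $\eta$ be a real function on a compact set $\Z\subset\mathbb{R}^{n_z}$. At time $t\geqslant1$, agent $i$ receives
$$y_i(t)=\eta(\z_i(t))+w_i(t),\qquad w_i(t)\sim\mathcal{N}(0,N_i),$$
where $N_i>0$ is written $(\sigma_e^{[i]})^2$ in \cite{YZ}. The noises are independent of each other and of $\eta$. Except in Corollary \ref{cor:rand}, the inputs $\z_i(t)\in\Z$ are arbitrary fixed sequences. Let $\mathcal{Z}_i(t)\triangleq\{\z_i(1),\dots,\z_i(t)\}$. Its dispersion is $d_i(t)\triangleq\sup_{\z\in\Z}\rho(\z,\mathcal{Z}_i(t))$.

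\emph{Problem statement.} We compare the prediction that an agent makes alone with the one it makes after communicating.

\section{Preliminaries}
We need GPR with one observation only. Take a zero-mean prior with kernel $k$ and $k(\z,\z)=s$, where $s$ is written $\sigma_f^2$ in \cite{YZ}. If agent $i$ observes $y$ at $\z'$, the posterior of $\eta(\z)$ has mean $k(\z,\z')y/(s+N_i)$ and variance $s-k(\z,\z')^2/(s+N_i)$ \cite{RW}. Let $p_i$ be this variance for $\z'=\z$, and let $h$ be the harmonic mean of $p_1,\dots,p_n$. Then
\begin{equation}\label{eq:ph}
\frac1{p_i}=\frac1s+\frac1{N_i},\qquad
\frac1h=\frac1s+\frac1n\sum_{j}\frac1{N_j}.
\end{equation}
We have $h\leqslant\bar p$, with equality only if all $N_j$ are equal.

\section{Lightweight distributed GPR}
This section recalls the three stages of LiDGPR \cite{YZ} and states the guarantees. Ties between nearest points are broken without looking at the outputs.

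\subsection{Agent-based GPR}
Given a test point $\z$, agent $i$ takes a nearest input $\z'\in\mathcal{Z}_i(t)$. Write the output there as $\eta(\z')+e_i(\z,t)$; repeated observations at $\z'$ may be averaged. With $\kappa_i(\z,t)\triangleq k(\z,\z')$, the local prediction is
\begin{equation}\label{eq:local}
\begin{aligned}
\check\mu_i(\z,t)&=\frac{\kappa_i(\z,t)}{s+N_i}\big(\eta(\z')+e_i(\z,t)\big),\\
\check\sigma_i^2(\z,t)&=s-\frac{\kappa_i(\z,t)^2}{s+N_i}.
\end{aligned}
\end{equation}
Each $e_i(\z,t)$ is an average of one or more of the noises $w_i(l)$. Hence, for all points and times,
\begin{equation}\label{eq:noise}
\E[e_i(\z,t)^2]\leqslant N_i,\qquad \E[e_i(\z,t)e_i(\ba,t')]\geqslant0.
\end{equation}

\subsection{Distributed GPR}
Fix a finite nonempty set $\Zagg\subset\Z$. For each $\ba\in\Zagg$, the agents run three copies of the recursion
\begin{equation}\label{eq:fodac}
\bm{x}(t)=A(t-1)\bm{x}(t-1)+\Delta\bm{r}(t-\tau),\quad t>\tau,
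\end{equation}
in $\mathbb{R}^n$, starting from $\bm{x}(\tau)=\bm{r}(0)$. The states $\theta_i(\ba,t)$, $\xi_i(\ba,t)$ and $\lambda_i(\ba,t)$ are driven by the respective references
$$r_i(t)=\frac{\check\mu_i(\ba,t)}{\check\sigma_i^2(\ba,t)},\qquad\frac{1}{\check\sigma_i^2(\ba,t)},\qquad\check\sigma_i^2(\ba,t),$$
which take the prior values $0$, $1/s$ and $s$ at $t=0$. The network prediction is $\hat\mu_i\triangleq\theta_i/\xi_i$, $\hat\sigma_i^2\triangleq1/\xi_i$.

The pseudocode of \cite{YZ} has lag $\tau=1$, whereas its analysis of the mean has $\tau=0$. We allow both values.

\subsection{Fused GPR}
Agent $i$ forms the set
$$\cS_i(t)\triangleq\big\{\ba\in\Zagg:\max\{\hat\sigma_i^2(\ba,t),\lambda_i(\ba,t)\}<\check\sigma_i^2(\ba,t)\big\}.$$
If it is empty, the output $(\tilde\mu_i,\tilde\sigma_i^2)$ is the local prediction. Otherwise the agent takes a point $\ba\in\cS_i(t)$ nearest to $\z$, which we call the \emph{anchor}, and computes
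\begin{align}
v&=\frac{\delta_i\,k(\z,\ba)}{s}\min\Big\{1,\frac{\check\sigma_i^2(\z,t)}{\check\sigma_i^2(\ba,t)}\Big\},\label{eq:gain}\\
\tilde\mu_i(\z,t)&=\check\mu_i(\z,t)+v\big(\hat\mu_i(\ba,t)-\check\mu_i(\ba,t)\big),\nonumber\\
\tilde\sigma_i^2(\z,t)&=\check\sigma_i^2(\z,t)-v^2\big(\check\sigma_i^2(\ba,t)-\hat\sigma_i^2(\ba,t)\big).\nonumber
\end{align}
In \cite{YZ} the factor $\delta_i$ is $\max\{0,c-\psi_i\}$, where $\psi_i=p_i/N_i$ and $c=\frac hn\sum_j1/N_j$. By \eqref{eq:ph},
\begin{equation}\label{eq:delta}
\frac hn\sum_j\frac1{N_j}-\frac{p_i}{N_i}=\frac{p_i-h}{s}.
\end{equation}
Thus $\delta_i=\max\{0,p_i-h\}/s<p_i/s<1$.

\subsection{Choice of the kernel}
\begin{assumption}\label{as:kernel}
The kernel is $k(\z,\z')=\kappa(\rho(\z,\z'))$, where $\kappa$ is continuous, positive and non-increasing, and $\kappa(0)=s$.
\end{assumption}
Any $s>0$ is allowed. We need neither $s\geqslant1$ nor the tuning condition (5) of \cite{YZ}.

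\subsection{Performance guarantee}
Fix an agent $i$ and a point $\z\in\Z$. In the two theorems, $\ba$ is the anchor at time $t$. Let $\gamma_i(\z,t)\triangleq\check\sigma_i^2(\z,t)-\tilde\sigma_i^2(\z,t)$ and $N_{\max}\triangleq\max_jN_j$.

\begin{theorem}\label{thm:var}
\emph{(Uncertainty reduction).} \textbf{Part I}: Under Assumption \ref{as:kernel},
$$p_i\leqslant\check\sigma_i^2(\z,t)\leqslant s-\frac{\kappa(d_i(t))^2}{s+N_i}.$$

\textbf{Part II}: Let Assumptions \ref{as:conn}--\ref{as:nondeg} also hold. Then $\tilde\sigma_i^2(\z,t)>0$ and $\gamma_i(\z,t)\geqslant0$. If $\cS_i(t)=\emptyset$, then $\gamma_i(\z,t)=0$. Otherwise
\begin{multline}\label{eq:varbound}
\gamma_i(\z,t)\geqslant C_i\,k(\z,\ba)^2\Big(\frac1n\sum_j\kappa_j(\ba,t)^2\\
-\frac{s+N_{\max}}{s+N_i}\kappa_i(\ba,t)^2-o(1)\Big),
\end{multline}
where $C_i\triangleq\delta_i^2p_i^2/\big(s^4(s+N_{\max})\big)$. \hfill$\blacksquare$
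\end{theorem}

\begin{corollary}\label{cor:var}
Suppose in addition that $d_j(t)\to0$ for all $j$. Then, for every $\ba\in\Zagg$,
\begin{equation}\label{eq:limits}
\check\sigma_i^2(\z,t)\to p_i,\quad\hat\sigma_i^2(\ba,t)\to h,\quad\lambda_i(\ba,t)\to\bar p.
\end{equation}
If $p_i>\bar p$, then $\cS_i(t)=\Zagg$ for all large $t$, and
$$\gamma_i(\z,t)\to\frac{\delta_i^2}{s^2}\,\kappa(\rho(\z,\Zagg))^2\,(p_i-h),$$
where $p_i-h\geqslant p_i-\bar p>0$. \hfill$\blacksquare$
\end{corollary}

The accuracy result requires a correctly specified prior.
\begin{assumption}\label{as:gp}
$\eta\sim\mathcal{GP}(0,k)$.
\end{assumption}
The proof in \cite{YZ} uses both of the following premises. We need only one.
\begin{assumption}\label{as:H}
At least one of the following holds.
\begin{itemize}
\item[(a)] $\tau=0$ and $A(t)\to J$.
\item[(b)] $e_j(\ba,t)$ converges in probability for every agent $j$ and every $\ba\in\Zagg$.
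\end{itemize}
\end{assumption}
Case (a) places no restriction on the sampling. Case (b) places none on the network or the lag, and it holds, for instance, if every agent eventually samples every point of $\Zagg$. Define
\begin{align*}
G_i(\z,t)&\triangleq\E\big[(\tilde\mu_i(\z,t)-\eta(\z))^2-(\check\mu_i(\z,t)-\eta(\z))^2\big],\\
\Gamma_i&\triangleq\delta_i^2\,(p_i-h/n)/s^2,\\
\nu(t)&\triangleq\sum_{l=2}^tq^{t-l}\sum_j\sum_{\ba'\in\Zagg}\|\Delta e_j(\ba',l)\|_2,
\end{align*}
where $q\in(0,1)$ is the network constant of Lemma \ref{lem:track}. The quantity $\nu(t)$ measures recent changes of the nearest samples.

\begin{theorem}\label{thm:mean}
\emph{(Accuracy improvement).} \textbf{Part I}: Let Assumption \ref{as:kernel} hold, let $\eta$ be $\ell_\eta$-Lipschitz, and let $\epsilon>0$. With probability at least $1-N_{\max}/\epsilon^2$,
$$|\check\mu_i(\z,t)-\eta(\z)|\leqslant\Big(1-\frac{\kappa(d_i(t))}{s+N_i}\Big)\|\eta\|_{\Z}+\ell_\eta d_i(t)+\epsilon.$$

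\textbf{Part II}: Let Assumptions \ref{as:conn}--\ref{as:nondeg}, \ref{as:kernel} and \ref{as:gp} hold, and let $d_j(t)\to0$ for all $j$.

(i) If $\cS_i(t)=\emptyset$, then $\tilde\mu_i(\z,t)=\check\mu_i(\z,t)$. Otherwise
\begin{equation}\label{eq:main}
G_i(\z,t)\leqslant-\Gamma_i\,k(\z,\ba)^2+C\nu(t)+o(1),
\end{equation}
where $C$ depends neither on $t$ nor on the inputs. Under Assumption \ref{as:H}, the term $C\nu(t)$ can be deleted.

(ii) Suppose that Assumption \ref{as:H} holds, the $N_j$ are not all equal, and $\cS_i(t)\neq\emptyset$ for all large $t$. Then
\begin{equation}\label{eq:strict}
\limsup_{t\to\infty}G_i(\z,t)\leqslant-C_i'\,\kappa(\rho(\z,\Zagg))<0,
\end{equation}
where $C_i'\triangleq\Gamma_i\,\kappa(\operatorname{diam}\Z)^2/s$.

(iii) If $N_i>\bar N$, then $\cS_i(t)=\Zagg$ for all large $t$. \hfill$\blacksquare$
\end{theorem}

Random sampling makes Assumption \ref{as:H} unnecessary.
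\begin{corollary}\label{cor:rand}
Let Assumptions \ref{as:conn}--\ref{as:nondeg}, \ref{as:kernel} and \ref{as:gp} hold. Suppose the inputs are independent of $\eta$ and the noises, and each agent draws its inputs i.i.d.\ from a density with support $\Z$. If $p_i>\bar p$, then for either lag
$$\limsup_{t\to\infty}\E_{\mathrm{in}}[G_i(\z,t)]\leqslant-\Gamma_i\,\kappa(\rho(\z,\Zagg))^2<0,$$
where $G_i$ is computed given the inputs and $\E_{\mathrm{in}}$ averages over them. \hfill$\blacksquare$
\end{corollary}

\subsection{Discussion}\label{sec:disc}
\emph{Comparison with Theorem IV.3 of \cite{YZ}.} The Big O bound there abbreviates an inequality of the form \eqref{eq:varbound}, vanishing term included, whose constant is positive when $p_i>\bar p$. Our constant is positive under the weaker condition $p_i>h$. When $p_i\leqslant h$, the gain \eqref{eq:gain} is zero and there is no reduction to bound.

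\emph{Comparison with Theorem IV.8 of \cite{YZ}.} Part II above dispenses with Lipschitz continuity and the tuning condition. It departs from the printed statement in three other ways. Each is implicit in the original proof, and Section \ref{sec:examples} shows that none can be omitted.
\begin{enumerate}
\item Assumption \ref{as:H} replaces Assumption IV.6 of \cite{YZ}. The latter asks that the product of $A(1),\dots,A(t)$ be the same for all $t>1$. This holds whenever $A(1)=J$, regardless of the later matrices. The proof in \cite{YZ} takes $\tau=0$ and uses more: that $A(t-1)\cdots A(l)$ does not depend on $l$. By \eqref{eq:mix} below, this forces $A(t)\to J$, which is case (a). The proof also takes the nearest-sample noise to converge (Remark V.8, \cite{YZ}), which is case (b).
\item We bound an upper limit, as does Proposition V.13 of \cite{YZ}. The limit need not exist.
\item In (ii) the $N_j$ are not all equal. Paper \cite{YZ} excludes equal noise levels tacitly, by keeping the inequalities that define $\cS_i(t)$ strict in the limit.
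\end{enumerate}

\emph{Size of the improvement.} Under Assumption \ref{as:H} and $p_i>\bar p$, the asymptotic saving in \eqref{eq:main} is at least $\Gamma_i\kappa(\rho(\z,\Zagg))^2$. This exceeds the limit in Corollary \ref{cor:var}, so the true error drops by more than the reported variance does.

\section{Proofs}
We first bound the tracking error of \eqref{eq:fodac}. Each theorem is then proved by following the three stages of the algorithm.

\subsection{Tracking error of dynamic average consensus}
The following lemma is of the type found in \cite{ZM}\cite{NO}. Its proof is Doeblin's classical argument.

\begin{lemma}\label{lem:track}
Under Assumptions \ref{as:conn}--\ref{as:nondeg}, there are $K>0$ and $q\in(0,1)$, depending only on $n,b,\alpha$, with the following property. If the entries of $\bm{r}(0)$ are equal, the solution of \eqref{eq:fodac} satisfies
$$|x_i(t)-\bar r(t)|\leqslant K\sum_{l=1}^tq^{t-l}\sum_j|\Delta r_j(l)|.$$
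In particular, $x_i(t)-\bar r(t)\to0$ if $\Delta\bm{r}(t)\to0$.
\end{lemma}

\textbf{Proof:} Let $\Phi(t,l)\triangleq A(t-1)\cdots A(l)$, with $\Phi(t,t)\triangleq I$ and $\Phi(t,t+1)\triangleq0$. As $t$ increases from $l$, the support of a column of $\Phi(t,l)$ never shrinks, because the diagonals are positive. By connectivity it grows every $b$ steps until it is full. So a product of $m\triangleq(n-1)b$ consecutive matrices has all entries at least $\alpha^m$. It can therefore be written as $J+(1-\alpha^m)(Q-J)$ with $Q$ doubly stochastic. Since $(Q-J)(Q'-J)=QQ'-J$ for doubly stochastic $Q,Q'$, splitting $\Phi(t,l)$ into blocks of length $m$ gives
\begin{equation}\label{eq:mix}
|\Phi_{ij}(t,l)-1/n|\leqslant q^{t-l-m},\quad q\triangleq(1-\alpha^m)^{1/m}.
\end{equation}
The solution of \eqref{eq:fodac} is
\begin{equation}\label{eq:sol}
\bm{x}(t)=\bm{r}(0)+\sum_{l=1}^t\Phi(t,l+\tau)\Delta\bm{r}(l).
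\end{equation}
Subtract $J\bm{r}(t)=\bm{r}(0)+\sum_{l=1}^tJ\Delta\bm{r}(l)$ and apply \eqref{eq:mix}. This gives the bound with $K=q^{-m-1}$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:var}}
\subsubsection{Variance analysis of agent-based GPR}
Part I follows from \eqref{eq:local} and $\kappa(d_i(t))\leqslant\kappa_i(\z,t)\leqslant s$. The distance to the nearest sample never increases, so $\check\sigma_j^2(\ba,t)$ is non-increasing in $t$. It lies in $[p_j,s]$, so both it and its reciprocal converge.

\subsubsection{Variance analysis of distributed GPR}
The reference of $\xi$ has non-negative increments. Hence \eqref{eq:sol} gives $\xi_i\geqslant1/s$, that is, $0<\hat\sigma_i^2\leqslant s$. By Lemma \ref{lem:track}, $\lambda_i(\ba,t)$ and $\hat\sigma_i^2(\ba,t)$ are within $o(1)$ of the arithmetic and the harmonic mean of the $\check\sigma_j^2(\ba,t)$, respectively. This is uniform over the finite set $\Zagg$. The harmonic mean is at most the arithmetic mean, so \eqref{eq:local} yields
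\begin{multline}\label{eq:gap}
\check\sigma_i^2(\ba,t)-\hat\sigma_i^2(\ba,t)\\
\geqslant\frac{\frac1n\sum_j\kappa_j(\ba,t)^2}{s+N_{\max}}-\frac{\kappa_i(\ba,t)^2}{s+N_i}-o(1).
\end{multline}

\subsubsection{Variance analysis of fused GPR}
The case $\cS_i(t)=\emptyset$ is immediate. Otherwise the left side of \eqref{eq:gap} is positive at the anchor, so $\gamma_i\geqslant0$. By \eqref{eq:gain} and $v<1$,
$$\gamma_i(\z,t)\leqslant v^2\check\sigma_i^2(\ba,t)\leqslant v\,\check\sigma_i^2(\z,t)<\check\sigma_i^2(\z,t),$$
so $\tilde\sigma_i^2>0$. To obtain \eqref{eq:varbound}, first use $v\geqslant\delta_ip_ik(\z,\ba)/s^2$ in the expression for $\gamma_i$, and then use \eqref{eq:gap}. \hfill$\blacksquare$

\textbf{Proof of Corollary \ref{cor:var}:} Part I gives the first limit in \eqref{eq:limits}, for every agent and point. The two means above then tend to $\bar p$ and $h$, which gives the other two limits. If $p_i>\bar p\geqslant h$, every point of $\Zagg$ eventually lies in $\cS_i(t)$. The minimum in \eqref{eq:gain} tends to $1$, and the limit of $\gamma_i$ follows. \hfill$\blacksquare$

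\subsection{Proof of Theorem \ref{thm:mean}}\label{sec:meanproof}
\subsubsection{Mean analysis of agent-based GPR}
Let $U\triangleq\check\mu_i(\z,t)-\eta(\z)$ and $\omega\triangleq\kappa_i(\z,t)/(s+N_i)$. By \eqref{eq:local},
$$U=-(1-\omega)\eta(\z)+\omega\big(\eta(\z')-\eta(\z)\big)+\omega\,e_i(\z,t).$$
Here $\kappa(d_i(t))/(s+N_i)\leqslant\omega<1$ and $\rho(\z,\z')\leqslant d_i(t)$. Chebyshev's inequality for $e_i(\z,t)$ proves Part I.

From now on, assume the hypotheses of Part II. Then $\omega\to p_i/N_i=1-p_i/s$ and $\|\eta(\z')-\eta(\z)\|_2^2=2(s-\kappa_i(\z,t))\to0$. Hence
\begin{equation}\label{eq:U}
U\approx U_0\triangleq-\frac{p_i}{s}\eta(\z)+\frac{p_i}{N_i}e_i(\z,t).
\end{equation}
Since $\Zagg$ is finite, it suffices to fix $\ba\in\Zagg$ and prove \eqref{eq:main} at the times when $\ba$ is the anchor. Let $r_j(t)\triangleq\check\mu_j(\ba,t)/\check\sigma_j^2(\ba,t)$ be the reference of $\theta_j(t)\triangleq\theta_j(\ba,t)$. Applying \eqref{eq:U} and \eqref{eq:limits} to agent $j$ at $\ba$ gives
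\begin{equation}\label{eq:r}
r_j(t)\approx\big(\eta(\ba)+e_j(\ba,t)\big)/N_j.
\end{equation}
Also $\|r_j(t)\|_2\leqslant\sqrt{s+N_j}/p_j$. Together with Lemma \ref{lem:track}, this shows that all random variables below have norms bounded independently of $t$ and of the inputs.

\subsubsection{Mean analysis of distributed GPR}
We compare $\theta_i(t)$ with its value on the uniform complete graph without lag. Define $R$ by
\begin{equation}\label{eq:R}
\theta_i(t)=\bar r(t-1)+\Delta r_i(t)+R.
\end{equation}
Then $R=(\theta_i(t)-\bar r(t))+(\Delta\bar r(t)-\Delta r_i(t))$. Lemma \ref{lem:track}, the triangle inequality and \eqref{eq:r} give
\begin{equation}\label{eq:Rbound}
\|R\|_2\leqslant\frac{K+1}{\min_jN_j}\,\nu(t)+o(1).
\end{equation}

Under Assumption \ref{as:H} we have $R\approx0$. Indeed, in case (a), \eqref{eq:sol} gives $J\bm\theta(t-1)=J\bm{r}(t-1)$. So $R$ is the $i$-th entry of $(A(t-1)-J)\bm\theta(t-1)$, whose norm tends to zero. In case (b), the centered Gaussian variables $\Delta e_j(\ba',t)$ tend to zero in probability, hence in norm, and so $\nu(t)\to0$.

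\subsubsection{Mean analysis of fused GPR}
If $p_i\leqslant h$, then $v=\Gamma_i=0$ and \eqref{eq:main} is trivial. So let $p\triangleq p_i>h$. With $D\triangleq\hat\mu_i(\ba,t)-\check\mu_i(\ba,t)$, the fused error is $U+vD$. Therefore
\begin{equation}\label{eq:expand}
G_i(\z,t)=2v\,\E[UD]+v^2\,\E[D^2].
\end{equation}
By \eqref{eq:limits}, $v\to v_\infty\triangleq\delta_ik(\z,\ba)/s$ and $D\approx h\theta_i(t)-p\,r_i(t)$. Substitute \eqref{eq:R} and \eqref{eq:r}, and collect the multiples of $\eta(\ba)$ by \eqref{eq:delta}. The result is $D\approx D_0+hR$, where
\begin{multline}\label{eq:D0}
D_0\triangleq\delta_i\,\eta(\ba)+\frac hn\sum_{j\neq i}\frac{e_j(\ba,t-1)}{N_j}\\
-\frac{(h-h/n)\,e_i(\ba,t-1)+(p-h)\,e_i(\ba,t)}{N_i}.
\end{multline}

The three terms of \eqref{eq:D0} are centered and independent. The first has variance at most $p^2/s$, since $\delta_i<p/s$. The second has variance at most $(h/n)^2\sum_j1/N_j\leqslant h/n$, by \eqref{eq:ph}. In the third, the two weights are positive and sum to less than $p$. By the triangle inequality, its variance is at most $p^2/N_i$. Thus, by \eqref{eq:ph},
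\begin{equation}\label{eq:DD}
\E[D_0^2]\leqslant\frac{p^2}{s}+\frac hn+\frac{p^2}{N_i}=p+\frac hn.
\end{equation}
The noise of agent $i$ enters $U_0$ positively and $D_0$ negatively. By \eqref{eq:noise}, its contribution to $\E[U_0D_0]$ is at most zero, so
\begin{equation}\label{eq:UD}
\E[U_0D_0]\leqslant-\frac ps\,\delta_i\,k(\z,\ba)=-p\,v_\infty.
\end{equation}
Insert \eqref{eq:DD} and \eqref{eq:UD} into \eqref{eq:expand}, and bound the terms containing $R$ by the Cauchy--Schwarz inequality. For a constant $C_0$ independent of $t$ and of the inputs,
$$G_i(\z,t)\leqslant-v_\infty^2\,(p-h/n)+C_0\|R\|_2+o(1).$$
The first term is $-\Gamma_ik(\z,\ba)^2$. So (i) follows from \eqref{eq:Rbound} in general, and from $R\approx0$ under Assumption \ref{as:H}.

For (ii), some $\ba$ satisfies $\lambda_i(\ba,t)<\check\sigma_i^2(\ba,t)$ infinitely often, so $p_i\geqslant\bar p$ by \eqref{eq:limits}. Since the $N_j$ are not all equal, $\bar p>h$, and hence $\Gamma_i>0$. Now \eqref{eq:strict} follows from (i), because $k(\z,\ba)\geqslant\kappa(\operatorname{diam}\Z)>0$ and $\kappa\leqslant s$.

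For (iii), note that $p_j=f(N_j)$, where $f(x)\triangleq sx/(s+x)$ is strictly increasing and concave. If $N_i>\bar N$, then $p_i>f(\bar N)\geqslant\bar p$, and Corollary \ref{cor:var} applies. \hfill$\blacksquare$

\textbf{Proof of Corollary \ref{cor:rand}:} Almost surely, each agent's inputs are dense in the compact set $\Z$, so $d_j(t)\to0$. By \eqref{eq:main} and Corollary \ref{cor:var}, almost surely
$$\limsup_{t\to\infty}\big(G_i(\z,t)-C\nu(t)\big)\leqslant-\Gamma_i\,\kappa(\rho(\z,\Zagg))^2.$$
The expression in parentheses on the left is uniformly bounded. By Fatou's lemma, the same bound holds for its mean over the inputs. Ties in distance have probability zero. By symmetry, an agent's $l$-th input is the nearest to $\ba$ among its first $l$ inputs with probability $1/l$, and otherwise $\Delta e_j(\ba,l)=0$. Hence $\E_{\mathrm{in}}[\nu(t)]$ is at most a constant times $\sum_{l=2}^tq^{t-l}/l$, which tends to zero. \hfill$\blacksquare$

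\section{Counterexamples}\label{sec:examples}
This section justifies the three changes listed in Section \ref{sec:disc}. The proofs above do not depend on it.

Let $n=2$, $N_1=3$, $N_2=2$, $\Z=[0,1]$ and $\Zagg=\{0\}$. Take $k(z,z')=s\exp(-(z-z')^2)$, whose sample paths are smooth and hence Lipschitz. Take $s$ large, so that the tuning condition of \cite{YZ} holds. Both agents use the same dense sequence of distinct inputs in $(0,1]$, beginning with $1/2,\,1$. Call a time a \emph{record} if its input is smaller than all earlier ones. Choose the sequence so that $t-2$, $t-1$ and $t$ are all records for $t$ in an infinite set $\mathcal{T}$.

We examine agent $1$ at the test point $1$, in the notation of Section \ref{sec:meanproof}. Since $N_1>\bar N$, we have $v_\infty>0$ and $\cS_1(t)=\{0\}$ for large $t$. The noise in $U$ is $w_1(2)$, which never enters $D$. Apply Lemma \ref{lem:track} to the references $\E[\eta(1)r_j(t)]$, which tend to $k(1,0)/N_j$. With \eqref{eq:delta}, this gives $\E[\eta(1)D]\to\delta_1k(1,0)$. Hence $\E[UD]\to-pv_\infty$, and
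\begin{equation}\label{eq:ex}
G_1(1,t)=v_\infty^2\big(\E[D^2]-2p\big)+o(1).
\end{equation}
Recall that $D\approx h\theta_1(t)-p\,r_1(t)$. As $s\to\infty$, we have $2p\to6$ and $h\to12/5$. In every case below $A(1)=J$, so Assumption IV.6 of \cite{YZ} holds as printed.

\emph{With the lag, fusion can increase the error.} Let $\tau=1$ and $A(t)\equiv J$. Then $\theta_1(t)=\bar r(t-2)+\Delta r_1(t-1)$. Along $\mathcal{T}$, the noise part of $D$ is asymptotically
$$\frac h4w_2(t-2)-\frac h6w_1(t-2)+\frac h3w_1(t-1)-\frac p3w_1(t).$$
Its variance is $13h^2/24+p^2/3$, which tends to $6.12$ as $s\to\infty$. So for large $s$, \eqref{eq:ex} gives $\limsup G_1(1,t)>0$.

\emph{Without the lag, it can still do so.} Let $\tau=0$, let $A(t)=J$ for $t\leqslant2$, and afterwards let $A(t)=B\triangleq\left[\begin{smallmatrix}0.1&0.9\\0.9&0.1\end{smallmatrix}\right]$. By \eqref{eq:sol}, the coefficients of $\bm{r}(t-1)$ and $\bm{r}(t-2)$ in $\theta_1(t)$ are the first rows of $B-I$ and $B^2-B$. These rows are $(-0.9,0.9)$ and $(0.72,-0.72)$. For $t\in\mathcal{T}$, the noises drawn at times $t-1$ and $t-2$ occur in no other term. So along $\mathcal{T}$,
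$$\E[D^2]\geqslant h^2(0.9^2+0.72^2)\big(\tfrac13+\tfrac12\big)-o(1).$$
The constant exceeds $6.3$ for large $s$, and again $\limsup G_1(1,t)>0$.

\emph{The limit need not exist.} Let $\tau=0$ and $A(t)\equiv J$, so that $R=0$. The two noises in the last term of \eqref{eq:D0} are independent at records and equal at all other times. Both cases occur infinitely often. The corresponding values of $\E[D_0^2]$ differ by $h(p-h)/N_1>0$, so \eqref{eq:ex} does not converge.

\emph{Equal noise levels give no improvement.} Keep $\tau=0$ and $A(t)\equiv J$, set $N_1=N_2$, and change the first input of agent $2$ to $0$. Then $\check\sigma_2^2(0,t)<\check\sigma_1^2(0,t)$ for all $t\geqslant1$. Each copy of \eqref{eq:fodac} satisfies $x_1(t)-r_1(t)=(r_2(t-1)-r_1(t-1))/2$. Applied to $\xi$ and $\lambda$, this gives $\cS_1(t)=\{0\}$ for all $t\geqslant2$. Yet $\delta_1=0$, so $G_1\equiv0$.

\section{Conclusion}
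Both guarantees of LiDGPR follow from a standard tracking estimate and the three-term decomposition \eqref{eq:D0}. The decomposition gives explicit constants and makes the tuning condition on the prior variance unnecessary. The proof also isolates the obstruction to the accuracy guarantee: consensus can amplify the noise of nearest samples that were recently replaced. Rates of convergence for the mean-square error, and predictors that use several neighbors, are not addressed here.

\end{document}
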